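# Ranking and evaluating manipulations in discrete causal models with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Chain Event Graph (CEG) can describe manipulations in which the variable to be set depends on how a process has unfolded. We ask when observational data determine which of two such manipulations is the better. We assume finite-valued variables, a known acyclic causal graph, hidden confounders with arbitrary finite state spaces, and strictly positive models. In this setting we give necessary and sufficient conditions for identifying the value and the sign of any counterfactual expectation, and the ratio of two such expectations with positive denominator. A sign is identified exactly when the quantity factorises, unit by unit, into a part whose mean is identified and a non-negative part that is not confounded with it. For deterministic manipulations that follow a common causal order, the conditions for values and rankings can be checked in time polynomial in the sizes of their CEGs and of a canonical CEG for the idle system. If the causal graph is supplied in place of this last CEG, both problems are coNP-hard.

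## 1 Introduction

Causal Bayesian Networks (BNs) with hidden variables have a complete identification theory for manipulations of the form $Do\ X=x$ (Tian & Pearl, 2002; Huang & Valtorta, 2006; Shpitser & Pearl, 2006). A maintenance rule or a treatment protocol is seldom of this form. It watches a process, and what it sees decides whether, where and how it intervenes.

Thwaites & Smith (2006) used the CEG to express such rules. Their *singular* manipulations act once on each path, at a variable which may differ between paths. They gave a sufficient Back Door condition for evaluating them, and this theory was developed in Thwaites et al. (2010) and Thwaites (2013).

We usually evaluate a manipulation in order to choose between it and another, so there are two questions. Is its value determined by the observational distribution? If not, does that distribution still determine which of the two is better?

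Existing answers to the first question have limited scope. Tian (2008) gave a sufficient condition for dynamic plans and conjectured its necessity. Shpitser & Sherman (2018) and Correa & Bareinboim (2020) prove completeness when every policy with given inputs must be identified, which does not settle the matter for a specified policy. The complete counterfactual algorithms (Shpitser & Pearl, 2008; Correa et al., 2021) treat conjunctions of counterfactual statements. A manipulation on a CEG is a sum of these, and a sum can be identified when its terms are not. Stoltenberg et al. (2026) give sufficient conditions, using context-specific assumptions, for regimes that read the natural value of treatment.

On the second question, Dawid & Didelez (2008) identify an optimal strategy through the values of the candidates. Signs have been studied directly in instrumental variable models (Cui & Tchetgen Tchetgen, 2021) and in stationary dynamical systems (van Seeventer & Salehkaleybar, 2026). We know of no criterion for arbitrary causal graphs and contrasts.

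We answer both questions for strictly positive discrete models on any acyclic graph with hidden confounding. Theorem 1 characterises all identified counterfactual expectations, however many hypothetical worlds they involve. Theorem 2, the main result, characterises all identified signs and ratios. Theorem 3 lets us read the first condition from a CEG. Theorem 4 gives the polynomial-time tests and the hardness results.

Section 2 constructs the model and a coordinate system for it. Section 3 proves the general criteria, and section 4 applies them to CEGs.

## 2 Model construction

**Example 1.** A machine has a wear reading $W$, which influences the type of service $X$ that it receives. The service affects whether it restarts cleanly ($M$), which affects whether its output passes inspection ($Y$). All four variables are binary. Three independent hidden factors each affect a pair of them, giving the graph

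$$W\to X\to M\to Y,\qquad W\leftrightarrow M,\quad W\leftrightarrow Y,\quad X\leftrightarrow Y .$$

We are paid if $M=Y=1$. We shall see that the data cannot tell us how much is gained by always giving service 1 rather than service 0. They can tell us which of these two rules is better. They cannot tell us which service is better for worn machines.

For the formal description, let $G$ be a graph on $V=\{1,\dots,n\}$ with directed and bidirected edges. Every directed edge goes from a smaller to a larger index. The variable $V_i$ takes values in a set $\mathbb X_i$ of finite size $k_i\ge2$, one element of which is called $0$.

We write $pa(S)$ for the union of the parent sets of the members of $S$; it may meet $S$. A *sink* of $S$ is a member with no child in $S$. The words *connected* and *adjacent* always refer to bidirected edges. The *districts* of $S$ are its connected components, and they form the collection $\mathcal D(S)$.

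Following Balke & Pearl (1994), a *response* of variable $i$ is a function $r_i:\mathbb X_{pa(i)}\to\mathbb X_i$. A *unit* is a list $r=(r_1,\dots,r_n)$ of responses.

**Definition 1.** A *model* has mutually independent finite hidden variables $U_e$, one for each bidirected edge $e$. Given these, the random responses $R_1,\dots,R_n$ are independent. The conditional law $p_i$ of $R_i$ is strictly positive, and depends only on the $U_e$ with $i\in e$. The *idle distribution* $P$ is the law of the solution of $V_i=R_i(V_{pa(i)})$.

Any such BN with positive probability tables gives a model, by drawing the entries of each response independently given the hidden variables.

**Definition 2.** A *query* is a real function $F$ of the unit, and its *value* is $\mathbb E F(R)$. Its *support* is the set of $i$ on whose response it depends. A feature of the model is *identified* if it is the same in any two models with the same $P$.

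The payoff of a unit under any manipulation is a query. So are the difference between two payoffs and the indicator of any counterfactual event.

For $S\subseteq V$ and a configuration $v$, put

$$q_{S,v}(r)=\prod_{i\in S}\mathbf 1[r_i(v_{pa(i)})=v_i],\qquad Q_S(v)=\mathbb E\,q_{S,v}(R).$$

These are the c-factors of Tian & Pearl (2002), and $Q_V=P$. Responses in disjoint non-adjacent sets are independent. Hence, for any sink $h$ of $S$,

$$Q_S=\prod_{D\in\mathcal D(S)}Q_D,\qquad Q_{S\setminus h}=\sum_{v_h}Q_S. \tag{2.1}$$

**Definition 3.** A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a sink or passing to a district. A non-empty connected reachable set is *intrinsic* (see Richardson et al., 2023).

Every ancestral set is reachable. To test whether a connected set $D$ is intrinsic, apply the two operations for as long as they shrink the current set while retaining $D$. If this stops at $S\ne D$, then $S$ is connected and all its sinks lie in $D$, so every sequence of operations retaining $D$ retains $S$.

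For reachable $S$, the function $Q_S$ is a rational function of $P$. This is Tian & Pearl's result. It follows from (2.1), which gives, for $D\in\mathcal D(S)$,

$$Q_D=\prod_{i\in D}\frac{Q_{S\cap[1,i]}}{Q_{S\cap[1,i-1]}}. \tag{2.2}$$

We now introduce coordinates. For each $i$ choose a basis $\{h_{i,b}\}$ of the functions of $r_i$ that have mean zero under the uniform distribution on responses. The products $h_{S,b}=\prod_{i\in S}h_{i,b_i}$ form a basis of the queries. So $F=\sum_SF_S$ uniquely, with $F_S$ in the span of the $h_{S,b}$. We call $S$ a *leading set* of $F$ if it is maximal among the sets with $F_S\neq0$.

For connected $D$ put $\mu_{D,b}=\mathbb E\,h_{D,b}(R)$. Then

$$\mathbb E\,h_{S,b}(R)=\prod_{D\in\mathcal D(S)}\mu_{D,b_D}.$$

Call the monomials on the right *admissible*. They are the monomials whose sets are pairwise disjoint and non-adjacent. The value of $F$ is thus a polynomial $\Psi_F$ in $\mu$, and $F\mapsto\Psi_F$ is a linear bijection onto the span of the admissible monomials.

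We give $\mu_{D,b}$ the degree $\mathbf 1_D\in\mathbb Z^V$ and order degrees coordinatewise. The part of $\Psi_F$ of degree $\mathbf 1_S$ is $\Psi_{F_S}$.

Moments of connected sets were used as parameters by Drton & Richardson (2008), and Evans (2018) found the dimension of hidden-variable models by perturbing the uniform distribution. We need a version of that idea which holds at every model.

**Lemma 1.** *The set $\Omega$ of vectors $\mu$ arising from models is open and connected.*

*Proof.* Given two models, add hidden states of probability zero until their hidden state spaces agree. Linear interpolation of the laws of the $U_e$ and of the $p_i$ gives a path between them. So $\Omega$ is connected.

Now fix a model. Choose functions $g_{i,b}$ of $r_i$ with sum zero and with $\sum_{r_i}g_{i,b}h_{i,b'}=\mathbf 1[b=b']$.

For each coordinate $c=(D,b)$ choose a spanning tree of $D$ and a root. For each edge $e$ of that tree, append to $U_e$ a new independent uniform sign. For $i\in D$, let $\xi_{c,i}$ be the product of these signs over the tree edges at $i$; it is $1$ if $D=\{i\}$. Put $t_{c,i}=z_c/\delta^{|D|-1}$ at the root and $t_{c,i}=\delta$ elsewhere in $D$. Replace $p_i$ by

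$$p_i+\sum_{c=(D,b):\ i\in D}t_{c,i}\,\xi_{c,i}\,g_{i,b_i}.$$

For small $\delta>0$ and all sufficiently small $z$, this is a model.

To compute a new moment, expand the product of the conditional means of the $h_{i,b_i}$. Each term assigns to each variable either its old conditional mean or the perturbation belonging to one $c$. Averaging over the signs kills the term unless, for each $c=(D,b)$, the set of variables assigned to $c$ contains both or neither end of every tree edge. That set must therefore be empty or all of $D$, and in the latter case $c$ contributes the factor $z_c$.

It follows that the new $\mu_c$ equals $z_c$ plus a polynomial in the $z$'s belonging to proper subsets of $D$. At $z=0$ it has its old value. This triangular map is a homeomorphism, so $\Omega$ contains a neighbourhood of the original point. $\square$

Next we separate what is observed from what is not. For intrinsic $D$, let $J_D$ be the set of configurations of $D\cup pa(D)$ in which no sink of $D$ takes the value $0$. Let $\theta$ be the list of all $\theta_{D,v}=Q_D(v)$ with $v\in J_D$. These are the parameters of Evans & Richardson (2019). Put

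$$\bar q_{D,v}(r)=\prod_{i\in D}\big(\mathbf 1[r_i(v_{pa(i)})=v_i]-1/k_i\big).$$

Its value $\ell_{D,v}$ is a linear form in the $\mu_{D,b}$. Expanding $q_{D,v}$ gives

$$\theta_{D,v}=\ell_{D,v}+\text{terms of degree strictly below }\mathbf 1_D. \tag{2.3}$$

We shall twice use the following *probes*. Let $a$ be a configuration of $pa(i)$, and let $\beta$ be a function on $\mathbb X_i$ with sum zero. Let $r^{a,x}$ be the response equal to $x$ at $a$ and to $0$ elsewhere. For a function $f$ of $r_i$, put $L_i^{a,\beta}f=\sum_x\beta(x)f(r^{a,x})$. Then

$$L_i^{a,\beta}1=0,\qquad L_i^{a,\beta}\,\mathbf 1[r_i(a')=x']=\mathbf 1[a'=a]\,\beta(x'). \tag{2.4}$$

**Lemma 2.** *The vector $\theta$ and the distribution $P$ determine each other. For each intrinsic $D$, the forms $\ell_{D,v}$ with $v\in J_D$ are linearly independent.*

*Proof.* We have seen that $P$ determines $\theta$. Conversely, we show by induction on $|S|$ that $\theta$ determines $Q_S$ for reachable $S$. If $S$ is not connected, use the product in (2.1). If it is connected and a sink $h$ has $v_h=0$, the sum in (2.1) expresses $Q_S(v)$ through $Q_{S\setminus h}$ and values of $Q_S$ with fewer sinks at $0$. Repeating this reaches $J_S$.

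For independence, fix $w\in J_D$. At each $i\in D$ apply the probe with $a=w_{pa(i)}$ and $\beta=\delta_{w_i}-\delta_{w_i'}$. Here $\delta_x$ is the indicator of $x$, $w_i'\ne w_i$, and $w_i'=0$ if $i$ is a sink. By (2.4), the product of these probes sends $\bar q_{D,v}$, for $v\in J_D$, to $\mathbf 1[v=w]$. $\square$

For each connected $D$, complete the $\ell_{D,v}$ to a basis of the linear forms in the $\mu_{D,b}$. If $D$ is not intrinsic, the whole basis is new. Let $\eta$ be the list of all the added forms.

By (2.3), the change of variables $\mu\mapsto(\theta,\eta)$ is triangular and has a polynomial inverse. **In these coordinates $\Omega$ is still open and connected, and two models have the same idle distribution exactly when they have the same $\theta$.**

## 3 Values and comparisons

**Definition 4.** A query is *elementary* if it has the form $\prod_{D\in\mathcal D(S)}q_{D,v^D}$, where every district of $S$ is intrinsic. The configurations $v^D$ need not agree with each other. A linear combination of elementary queries is *observable*.

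An elementary query has the identified value $\prod_DQ_D(v^D)$.

**Theorem 1.** *For any query $F$ the following are equivalent:*

1. *the value of $F$ is identified;*
2. *$\Psi_F$ is a polynomial in $\theta$ alone;*
3. *$F$ is observable.*

*If they hold and $S$ is a leading set of $F$, then every district of $S$ is intrinsic, and $F_S$ is a linear combination of products $\prod_{D\in\mathcal D(S)}\bar q_{D,v^D}$.*

*Proof.* We have just seen that 3 implies 1. If 1 holds, then $\Psi_F$ is constant in $\eta$ on an open box in $\Omega$. Its $\eta$-derivatives are therefore zero polynomials, which gives 2.

Suppose that $\Psi_F=\Phi(\theta)\neq0$. Give $\theta_{D,v}$ the degree $\mathbf 1_D$. Let $d$ be maximal among the degrees of the monomials of $\Phi$, and let $\Phi_d$ be the part of that degree. By (2.3), the part of $\Psi_F$ of degree $d$ in $\mu$ is $\Phi_d(\ell)$. This is non-zero by Lemma 2.

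Since $\Psi_F$ has only admissible monomials, $d=\mathbf 1_S$ for some $S$. The linear change from $\mu$ to $(\ell,\eta)$ mixes only coordinates belonging to the same set, so it preserves the span of the admissible monomials. Each monomial of $\Phi_d$ is therefore of the form $\prod_{D\in\mathcal D(S)}\theta_{D,v^D}$. This is the value of an elementary query.

Subtract the corresponding multiples of these queries from $F$ and repeat. Each step removes monomials from $\Phi$ and adds none, so we reach the zero query. This proves 3.

Finally, every degree in $\Psi_F$ lies below a maximal degree of $\Phi$, and each maximal degree of $\Phi$ occurs in $\Psi_F$. So a leading set $S$ gives a maximal degree $d=\mathbf 1_S$ of $\Phi$, and $\Psi_{F_S}=\Phi_d(\ell)$. This is the last assertion. $\square$

The last assertion gives a finite test. Take a leading set $S$. If $F_S$ is not of the stated form, the value is not identified. Otherwise subtract the same combination of the $\prod_Dq_{D,v^D}$ and continue. This removes $F_S$ and changes only components on proper subsets of $S$. If we reach zero, the subtracted terms give an identifying formula.

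We turn to comparisons.

**Definition 5.** A factorisation $F=AH$ of queries is a *split* if the supports of $A$ and $H$ are disjoint and non-adjacent.

A split gives $\Psi_F=\Psi_A\Psi_H$. The converse also holds.

**Lemma 3.** *If $\Psi_F=fg\ne0$ for polynomials $f$ and $g$, then there is a split $F=AH$ with $\Psi_A=f$ and $\Psi_H=g$.*

*Proof.* Work in the coordinates $\mu$. For a polynomial, let $\deg_i$ be the largest $i$th component of the degree of any of its monomials. This is additive under multiplication, and $\deg_i\Psi_F\le1$. So the sets $\{i:\deg_if>0\}$ and $\{i:\deg_ig>0\}$ are disjoint, and $f$ and $g$ share no coordinate.

The product of any monomial of $f$ with any monomial of $g$ therefore occurs in $\Psi_F$, and is admissible. Hence the monomials of $f$ and of $g$ are admissible, and the two sets are non-adjacent. We can write $f=\Psi_A$ and $g=\Psi_H$, with $A$ and $H$ supported on those sets. Then $\Psi_{AH}=\Psi_F$, so $AH=F$. $\square$

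**Theorem 2.**

*(a) The sign of the value of $F$ is identified if and only if there is a split $F=AH$ with $A$ observable and $H\ge0$. If there is no such split, there are two models with the same idle distribution in which the value has strictly opposite signs.*

*(b) Let $F_2\ge0$ be a non-zero query. The ratio of the values of $F_1$ and $F_2$ is identified if and only if there are splits $F_1=A_1H$ and $F_2=A_2H$, with the same $H$ and with $A_1,A_2$ observable.*

*Proof.* (a) Every unit has positive probability, so a non-zero $H\ge0$ has positive value. The split therefore identifies the sign.

For the converse we may assume that $F$ is not constant. Write $\Psi_F=f_1\cdots f_m$, with each $f_j$ irreducible over the reals. By Lemma 3, $F=F^{(1)}\cdots F^{(m)}$, where $F^{(j)}$ has value $f_j$ and the supports are pairwise disjoint and non-adjacent. In particular, no two of the $f_j$ are proportional.

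Suppose first that each $F^{(j)}$ either does not change sign or has $f_j$ depending only on $\theta$. Let $H$ be the product of the absolute values of the factors which do not change sign. Let $A$ be the product of the others, with the appropriate sign. By Theorem 1 this is a split of the required kind.

Otherwise some $F^{(j)}$ takes both signs while $f_j$ depends on a coordinate $\eta_0$ of $\eta$. Models can be concentrated arbitrarily closely on one unit, so $f_j$ takes both signs on $\Omega$. In the coordinates $(\theta,\eta)$ put

$$g=\frac{\partial f_j}{\partial\eta_0}\prod_{l\ne j}f_l .$$

The irreducible polynomial $f_j$ divides none of these factors, so $f_j$ and $g$ are coprime. Their common real zeros thus form an algebraic set $Z$ of codimension at least two. Such a set cannot disconnect a connected open set (see Bochnak et al., 1998, section 4.5, for this style of argument).

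By Lemma 1, $\Omega\setminus Z$ is therefore connected. As $f_j$ takes both signs there, it vanishes at some point of $\Omega\setminus Z$. At that point

$$\Psi_F=0,\qquad \partial\Psi_F/\partial\eta_0=g\ne0 .$$

Move $\eta_0$ a little in each direction. We remain in $\Omega$, since it is open, and $\theta$ is unchanged. This gives two models with the same $P$ and strictly opposite signs.

(b) Given the splits, the ratio is $\Psi_{A_1}/\Psi_{A_2}$, which is identified.

Conversely, suppose that the ratio is identified. If $F_1=0$, take $A_1=0$, $A_2=1$ and $H=F_2$. Otherwise, the ratio is constant in $\eta$ on an open box. As a rational function it therefore equals $a(\theta)/b(\theta)$, with $a$ and $b$ coprime. Unique factorisation gives $\Psi_{F_1}=ah$ and $\Psi_{F_2}=bh$ for a polynomial $h$. Lemma 3 supplies the splits, with $\Psi_H=h$ in both. Theorem 1 shows that $A_1$ and $A_2$ are observable. $\square$

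When $A$ is constant, (a) is the case in which one manipulation is at least as good as the other for every unit. Part (b) covers risk ratios, and conditional probabilities of arbitrary counterfactual events.

In Example 1, the difference in payoff between $Do\ X=1$ and $Do\ X=0$ is

$$F=\big(r_M(1)-r_M(0)\big)\,r_Y(1).$$

The whole graph is connected and its only sink is $Y$, so no proper subset containing $Y$ is intrinsic. The leading set $\{M,Y\}$ has $\{Y\}$ as a district, so the value is not identified.

However, the displayed product is a split, its second factor is non-negative, and $\{M\}$ is intrinsic. The better service is therefore the $x$ which maximises

$$\sum_wP(w)\,P(M=1\mid x,w).$$

Now let the two rules differ only when $W=1$. This multiplies $F$ by $\mathbf 1[r_W=1]$. The support $\{W,M,Y\}$ is now connected, so every split has a constant factor. The query changes sign and is not observable, so this ranking is not identified.

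For the classical contrast, with one treatment and one outcome, asking only for the sign gains nothing.

**Corollary 1.** *For distinct single variables $X$ and $Y$, the sign of $P(y\mid Do\ x)-P(y\mid Do\ x')$ is identified only if its value is.*

*Proof.* Let $F$ be the corresponding query. It is zero unless $x\neq x'$ and there is a directed path from $X$ to $Y$. Choose such a path. Mark a first and a second value for each variable on it, using $x,x'$ for $X$ and taking $y$ first for $Y$.

Let each later variable on the path take its first value when its predecessor does, and its second value otherwise. Then $F=1$, whatever the other responses. Interchanging the two outputs of any one of these responses gives $F=-1$.

So in a split $F=AH$ with $H\ge0$, the support of $H$ contains none of these later variables. Varying the responses in that support leaves both $F=1$ and $A$ unchanged. Hence $H$ is constant, and Theorem 2 applies. $\square$

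## 4 Manipulations given by CEGs

We now describe a manipulation by a CEG whose positions collect the histories after which it behaves in the same way.

**Definition 6.** A *plan* has sets of positions $W_0=\{w_0\},W_1,\dots,W_n$, and a payoff at each position of $W_n$. At $w\in W_{i-1}$, the *natural value* $x'=r_i(v_{pa(i)})$ is computed from the values assigned so far. The plan then assigns $V_i=x$ and moves to $w'\in W_i$, with probability $M_i(x',x)[w,w']$. It is *deterministic* if all these probabilities are 0 or 1.

A position *leaves $V_i$ alone* if it always assigns $x=x'$. It *forces* $V_i$ if its choices do not depend on $x'$. A singular manipulation is a deterministic plan which forces once on each path and otherwise leaves the variables alone.

Absorb the payoffs into $M_n$. The expected payoff of a unit is then

$$F(r)=\sum_{x',x}M_1(x_1',x_1)\cdots M_n(x_n',x_n)\prod_{i}\mathbf 1[r_i(x_{pa(i)})=x_i']. \tag{4.1}$$

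We allow arbitrary real matrices in (4.1). A difference of two plans is then included, using block matrices.

Each variable can play five *roles*, with the following matrices.

| Role | Matrix |
|---|---|
| absent | $O_i=k_i^{-1}\sum_{x',x}M_i(x',x)$ |
| terminal | $T_i(x')=\sum_xM_i(x',x)-O_i$ |
| forced | $E_i(x)=(k_i-1)^{-1}\sum_{x'\ne x}M_i(x',x)$ |
| passed | $N_i(x',x)=\mathbf 1[x'=x]\,(M_i(x,x)-E_i(x))$ |
| crossed | $C_i(x',x)=\mathbf 1[x'\ne x]\,(M_i(x',x)-E_i(x))$ |

Note that $M_i=E_i+N_i+C_i$, and that $T_i$ and $C_i$ sum to zero over $x'$.

**Definition 7.** A *pattern* is a pair $(S,K)$ with $K\subseteq S\cap pa(S)$. In this pattern a variable is:

- absent if it is outside $S\cup pa(S)$;
- terminal if it is in $S\setminus pa(S)$;
- forced if it is in $pa(S)\setminus S$;
- crossed if it is in $K$;
- passed otherwise.

The *coefficient* $c_{S,K}(x'_S,x_{pa(S)})$ is the ordered product of the matrices of these roles. The pattern is *clear* if every district of $S$ is intrinsic, and no member of $K$ has a child in its own district of $S$.

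**Theorem 3.** *The value of (4.1) is identified if and only if every pattern that is not clear has coefficient identically zero. The value is then*

$$\sum_{(S,K)\text{ clear}}\ \sum_{x'_S,\,x_{pa(S)}}c_{S,K}(x',x)\prod_{D\in\mathcal D(S)}Q_D(v^D), \tag{4.2}$$

*where $v^D$ equals $x'$ on $D$ and $x$ on $pa(D)\setminus D$.*

*Proof.* Expand (4.1) in the order $i=n,\dots,1$, calling a variable *kept* if its indicator survives.

If $i$ has no kept child, then $x_i$ occurs only in $M_i$. Sum over it and write the result as $O_i+T_i$. If $i$ has a kept child, write $M_i=E_i+N_i+C_i$. In the terms containing $O_i$ or $E_i$, summing over $x_i'$ removes the indicator of $i$. We obtain

$$F=\sum_{(S,K)}\ \sum_{x',x}c_{S,K}(x',x)\prod_{i\in S}\mathbf 1[r_i(x_{pa(i)})=x_i']. \tag{4.3}$$

In a clear pattern, a variable with a child in its own district is passed. So it has $x_i'=x_i$ wherever the coefficient is non-zero. The product of indicators is then the elementary query $\prod_Dq_{D,v^D}$. This proves sufficiency and (4.2).

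For necessity, let $F'$ be the part of (4.3) coming from patterns that are not clear. If $F$ has identified value, so does $F'$. Suppose that one of these patterns has $c_{S,K}(y',y)\ne0$, and choose it with $S$ maximal.

Let $L$ average uniformly over the responses outside $S$, and apply the probe $L_i^{y_{pa(i)},\beta_i}$ at each $i\in S$, where

$$\beta_i=\begin{cases}\delta_{y_i'}-1/k_i&\text{if } i \text{ is terminal or passed},\\[2pt] \delta_{y_i'}-(1-\delta_{y_i})/(k_i-1)&\text{if } i\text{ is crossed}.\end{cases}$$

A passed variable has $y_i'=y_i$. A crossed variable has $y_i'\ne y_i$, and so $\beta_i(y_i)=0$.

The operator $L$ kills the terms whose set does not contain $S$, and $F'$ has no terms with larger sets. In the terms with set $S$, it selects $x=y$ and sums each role matrix against $\beta_i(x_i')$.

A passed $\beta_i$ annihilates $C_i(\cdot,y_i)$, and a crossed $\beta_i$ annihilates $N_i(\cdot,y_i)$. So only the pattern $(S,K)$ survives. Since $T_i$ and $C_i$ sum to zero, we get

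$$LF'=c_{S,K}(y',y)\prod_{i\text{ passed}}(1-1/k_i)\ne0 .$$

Also $LF'=LF'_S$. Hence $S$ is a leading set of $F'$. By Theorem 1 its districts are intrinsic, and $F'_S$ is a combination of products $\prod_D\bar q_{D,v^D}$.

As the pattern is not clear, some $i\in K$ has a child $j$ in the same district $D$. Apply $L$ to one of these products. The probe at $j$ gives zero unless $v^D_i=y_i$, and in that case the probe at $i$ gives $\beta_i(y_i)=0$. So $LF'_S=0$, a contradiction. $\square$

For singular manipulations the criterion becomes simpler. Let the payoff be $g(v)$. Let $\Lambda_{i,x}$ be the indicator of the histories $v_1,\dots,v_{i-1}$ at which $V_i$ is forced to $x$. Let $\varphi_{i,x}$ be the function $\Lambda_{i,x}\,g$ with $v_i$ set to $x$.

Write $\varphi_{i,x}=\sum_I\varphi_I$ in the usual analysis of variance form, so that $\varphi_I$ depends only on $v_I$ and sums to zero in each argument. Call $I$ an *interaction* if $\varphi_I\ne0$. Let $an_i(I)$ consist of $I$ and its ancestors in the graph with $i$ deleted.

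**Corollary 2.** *A singular manipulation has identified value if and only if, for every $i$, every $x$ and every interaction $I$ of $\varphi_{i,x}$, all districts of $an_i(I)$ are intrinsic.*

*Proof.* The payoff is the sum over $i$ and $x$ of $\varphi_{i,x}$ evaluated under $Do\ V_i=x$. Coefficients are linear in the array $M_1\cdots M_n$, so we may treat each $\varphi_I$ separately, writing it as a sum of products of zero-sum functions.

For such a product, the table shows that $i$ can only be absent or forced, and that no other variable can be forced or crossed. A member of $I$ cannot be absent, and only members of $I$ can be terminal. The only pattern is therefore $(an_i(I),\emptyset)$.

Write $S=an_i(I)$. If $i\notin pa(S)$, then $S$ is ancestral and the pattern is clear. Otherwise $pa(S)\setminus S=\{i\}$, and the coefficient is $\varphi_I\,\mathbf 1[x_i=x]$. Contributions with different $i$, $x$ or $I$ cannot cancel, so Theorem 3 gives the result. $\square$

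**Example 2.** Three binary sensors are read before a service $X$, and the payoff is $Y$. The graph is

$$X\to Y,\qquad X\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow Z_3\leftrightarrow Y .$$

The distribution $P(z_1,z_2,z_3,y\mid Do\ x)$ is not identified, but its margins containing at most two sensors are. Consider forcing $X=1$ when the sensors disagree, and $X=0$ otherwise. This rule is

$$z_1+z_2+z_3-z_1z_2-z_1z_3-z_2z_3,$$

the not-all-equal function used by Nisan & Szegedy (1994). It depends on all three sensors but has no three-way interaction, so its value is identified. Tian's (2008) condition is therefore not necessary for a specified plan. By contrast, the rule $X=z_1z_2z_3$ does not have identified value.

We finish this section with the cost of checking the criteria. Let $\Gamma_i$ be the set of $j\le i$ that lie in $\Delta\cup pa(\Delta)$ for some district $\Delta$ of $G$ containing a variable later than $i$.

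The *idle CEG* $C(G)$ has the configurations of $\Gamma_i$ as its positions at level $i$, with one outgoing edge for each value of $V_{i+1}$. It represents every idle distribution, since (2.1) shows that the law of $V_{i+1}$ given the past depends only on $v_{\Gamma_i}$. Its size is at least $2^{|\Gamma_i|}$, and $pa(i+1)\subseteq\Gamma_i$.

**Theorem 4.** *Let plans have rational probabilities and payoffs, and follow the common order $1,\dots,n$.*

*(a) Given $G$, we can decide whether the value of a plan, or of a difference of plans, is identified, in time polynomial in the sizes of the plans and of $C(G)$. For two deterministic plans, we can decide within such a bound whether their ranking is identified.*

*(b) If the input consists only of $G$ and the plans, deciding that a value is not identified is NP-complete, and deciding that a ranking is not identified is NP-hard. This holds even for binary variables and singular manipulations with at most three positions per level.*

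*Proof.* (a) *Values.* We compute the sum of $c_{S,K}^2$ over all arguments and all patterns that are not clear. For one pattern, this sum is an ordered product of matrices. The $i$th is the Kronecker square of the role matrix, summed over its arguments.

To sum over patterns, sweep through the variables, adding together the partial products that have the same *state*. A state records the role of each $j\in\Gamma_i$ and whether a kept child of $j$ has been seen. It has one further bit, recording whether clearness has already failed.

When $j$ leaves $\Gamma_i$, all its children have been seen, so we can check that its role is consistent. When the last variable of a district of $G$ is reached, all roles in that district are available, so we can check clearness there. There are at most $2\cdot10^{|\Gamma_i|}$ states, which is polynomial in the size of $C(G)$. By Theorem 3, the value is identified exactly when the final sum is zero.

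*Rankings.* Let $F$ be the difference in payoff of two deterministic plans. With any set of responses held fixed, we can find the maximum and minimum of $F$, and units attaining them. To do so, run the plans side by side, recording both positions and both configurations of $\Gamma_i$. At level $i$, a free response may answer the two runs arbitrarily, except that equal parent configurations receive equal answers. This is a reachability problem of polynomial size.

If $F=0$ we are done. Otherwise find $r^0$ with $F(r^0)\ne0$. Write $F^B$ for $F$ with the responses outside $B$ fixed at $r^0$. For $B\subseteq T$, the query $F^T$ is a function of $r_B$ times a function of $r_{T\setminus B}$ exactly when

$$F(r^0)\,F^T=F^B\,F^{T\setminus B}. \tag{4.4}$$

Each side is a product of matrices of polynomial size, whose $i$th factor is linear in the indicators $\mathbf 1[r_i(a)=x]$. So is their difference. Its mean square over uniformly distributed units is the product of the mean Kronecker squares, and this tests (4.4) in polynomial time. This is an identity test of the kind studied by Raz & Shpilka (2005). Using such tests to factorise is an idea of Shpilka & Volkovich (2010).

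Applying (4.4) twice shows that the sets $B$ satisfying it are closed under intersection and complement. So they are the unions of a partition of $T$ into *atoms*. We find the atoms for $T=[1,t]$ inductively. An atom not containing $t$ is also an atom for $[1,t-1]$, because fixing $r_t$ leaves its factor unchanged. We therefore retain the old atoms which pass (4.4), and merge the rest with $t$.

From the atoms for $V$, discard those on which $F$ does not depend, and merge adjacent atoms until no two are adjacent. By Lemma 3, the resulting blocks $B$ correspond to the irreducible factors of $\Psi_F$. By the proof of Theorem 2, the ranking is identified exactly when each $F^B$ either does not change sign or has identified value.

The reachability computation checks the first alternative. Each $F^B$ has the form (4.1), with positions enlarged to record $v_{\Gamma_i}$, so the test for values checks the second.

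(b) A pattern that is not clear, together with arguments at which its coefficient is non-zero, can be verified in polynomial time. This gives membership in NP for values.

For hardness, take a formula in conjunctive normal form with $m\geq1$ non-empty clauses, in which each Boolean variable $t$ occurs with both signs. Create a binary variable $Z_o$ for each occurrence $o$, a selector $Z_t$ for each $t$, and binary variables $X$ and $Y$. The only directed edge is $X\to Y$. Bidirected edges join:

- $X$ to each occurrence in the first clause;
- each occurrence in a clause to each occurrence in the next;
- each occurrence in the last clause, and each selector, to $Y$.

The payoff is $Y$. Let $\sigma$ force $X$ to

$$\gamma(z)=\prod_t\Big(z_t\prod_{o\text{ positive for }t}z_o+(1-z_t)\prod_{o\text{ negative for }t}z_o\Big).$$

If each selector is read just before its occurrences, three positions per level suffice.

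The maximal interactions of $\gamma y$ and of $(1-\gamma)y$ are their maximal monomials. Each consists of $Y$, all the selectors, and the occurrences made true by some truth assignment.

Suppose that an interaction $I$ contains $Y$ and meets every clause. Then the district of $Y$ in $I$ is adjacent to its parent $X$, so it is not intrinsic. If $I$ contains $Y$ but misses a clause, that district is a district of the ancestral set $I\cup\{X\}$. All other districts of interactions are districts of ancestral sets too. By Corollary 2, the value of $\sigma$ is not identified exactly when the formula is satisfiable.

Finally compare $\sigma$ with $Do\ X=0$, whose value is identified. The difference in payoff is $\gamma\cdot(r_Y(1)-r_Y(0))$. It changes sign, and its support $V\setminus\{X\}$ is connected. By Theorem 2 its sign is identified exactly when its value is. $\square$

## 5 Event-based and variable-based analysis

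For atomic manipulations, the theory of BNs asks only which variables are set and which are measured. For a manipulation defined by events, the events themselves matter. Two rules can read the same variables and set the same treatment, with only one of them identified. Comparisons add exactly one further possibility, that an identified contrast is multiplied by an unknown positive factor.

Our restriction to hidden variables with two children is only a convenience. Independent hidden variables with more children, giving the same bidirected edges, can reproduce all our models, so necessity is unaffected. Sufficiency uses only positivity and the independence of non-adjacent sets.

Theorems 1 and 2 also allow some asymmetry in the idle system. For a variable with no bidirected edge, we may group its parent configurations into stages and require its response to be constant on each stage. In Lemma 2 we then take one configuration from each stage, and let the probes act on whole stages. The remaining steps are unchanged.

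We have not treated structural zeros, or stage constraints on confounded variables. Constraints of the latter kind can identify further effects (Tikka et al., 2019), and the independence in Lemma 2 can then fail. Also, Theorem 2 decides whether the whole ranking of a finite list of manipulations is identified. We do not characterise the weaker property that only the best member of the list is identified.
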